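# Small Types without Constrained Inference for CCω

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lennon-Bertrand's complete bidirectional system types an application by constrained inference, which reduces the type of the function to a product. This article shows that the resulting types can be very far from the smallest ones. We work in CCω, the predicative calculus without cumulativity or inductive types. On some inputs of size $O(n^2)$, the height of the inferred type exceeds the $n$-fold iterate of the tower function, whatever the reduction strategy. Yet every well-typed term has a type of polynomial size when equal subterms are shared. That type comes from a syntactic translation, which also gives a correct and complete type checker that performs no reduction and runs in polynomial time given a conversion oracle. With cumulativity, a principal type with sharing can be computed in polynomial time without any oracle, provided one hypothesis $\Pi X{:}\square_M.X$ is added to the context. With Type : Type, no hypothesis is needed. By contrast, a normalising pure type system with four sorts has terms whose only type is non-elementarily large.

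## 1 Introduction

A type checker that meets an application $t\,u$ needs the domain and codomain of the type of $t$. With dependent types these need not be visible, since that type may be a program which only computes to a product. Lennon-Bertrand [10] isolates this step as a judgement of its own, *constrained inference*, implemented by reduction. He proves the resulting bidirectional system complete: every well-typed term infers a type, and with cumulativity this type is principal.

Completeness says nothing about the size of the answer. The rules leave the reduction strategy free, so one might hope that a lazy enough strategy keeps inferred types small. None does. Already in CCω, the core calculus of [10], inferred types can be larger than any fixed iterate of the tower function (Theorem 2).

It is then natural to suspect that some terms only have huge types. The calculus has no operation that takes a product apart, so running a type seems the only way to reach its codomain. In some pure type systems the suspicion is right (Theorem 13).

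Our main result is that for CCω it is wrong. Every well-typed term has a type of polynomial size with sharing, hence of size $2^{n^{O(1)}}$ as a tree (Theorem 8). This type is an ordinary term, well-formed in the original context. The idea is to translate a program that computes a product into a program that computes its codomain, without running either. Constrained inference can then be replaced by polynomially many conversion tests between small well-formed types (Theorem 10). These tests remain expensive, so we claim no gain in total running time. The gain is in the size of everything the checker builds outside conversion.

**Outline.** Section 2 fixes the setting and proves the lower bound. Section 3 constructs small types. Section 4 treats cumulativity, where we need one extra hypothesis in the context, then Type : Type, and finally a system without small types. Section 5 discusses earlier work. Our upper bounds do not cover inductive types.

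## 2 Warming up with a Lower Bound

### 2.1 Undirected and bidirectional CCω

Terms are given by $t ::= x \mid \square_i \mid \Pi x{:}t.t \mid \lambda x{:}t.t \mid t\,t$, and $\equiv$ is untyped β-conversion. Undirected typing $\Gamma\vdash t:T$ is that of the pure type system (PTS) with axioms $\square_i:\square_{i+1}$ and product rules $(\square_i,\square_j,\square_{i\vee j})$, where $\vee$ is the maximum.

The inference judgement of [10] is defined by

$$\frac{}{\Gamma\vdash\square_i\triangleright\square_{i+1}}\qquad\frac{(x:A)\in\Gamma}{\Gamma\vdash x\triangleright A}\qquad\frac{\Gamma\vdash A\triangleright_\square\square_i\quad\Gamma,x{:}A\vdash B\triangleright_\square\square_j}{\Gamma\vdash\Pi x{:}A.B\triangleright\square_{i\vee j}}$$

$$\frac{\Gamma\vdash A\triangleright_\square\square_i\quad\Gamma,x{:}A\vdash t\triangleright B}{\Gamma\vdash\lambda x{:}A.t\triangleright\Pi x{:}A.B}\qquad\frac{\Gamma\vdash t\triangleright_\Pi\Pi x{:}A.B\quad\Gamma\vdash u\triangleleft A}{\Gamma\vdash t\,u\triangleright B[u/x]}$$

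Checking $u\triangleleft A$ means that $u$ infers a type convertible to $A$. Constrained inference $t\triangleright_\square T$ or $t\triangleright_\Pi T$ means that $t$ infers a type that reduces, by any strategy, to the sort or product $T$. In a well-formed context, an inferred type is a type of the term, and every well-typed term infers one [10].

We use the standard theory of functional PTS [1]: confluence, generation, weakening, substitution, subject reduction, validity, and uniqueness of types up to conversion. CCω is normalising, as a subsystem of Luo's ECC [12]. We also use standardisation [13] in the following form. If a term reduces to a product or to an applied variable, then it weak-head reduces to a term of the same shape whose components reduce to the given ones.

**Sizes.** The *size* $|t|$ is the number of nodes in the syntax tree of $t$, where $\square_i$ counts for $i+1$. The *shared size* $\|t\|$ is the same count for a smallest acyclic graph that unfolds to $t$. The height of $t$ is at most $\|t\|$, and $|t|\le 2^{\|t\|}$. Our algorithms read trees and write graphs.

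### 2.2 Forcing constrained inference to compute

Let $\mathrm{Nat}_i=\Pi Y{:}\square_i.(Y\to Y)\to Y\to Y$, with Church numerals $\overline m_i=\lambda Y\,s\,z.\,s^m z$. We omit annotations that are determined by a stated type. The following type reveals its product only after it has built a large codomain.

**Lemma 1.** *Let $N:\mathrm{Nat}_1$ be closed, with $N\equiv\overline m_1$. Put*

$$X=D\to\square_0,\qquad S=\lambda\kappa{:}X.\lambda y{:}D.\,\kappa\,(g\,y),\qquad Z=\lambda y{:}D.\,D\to P\,y,$$

$$\Gamma_N=D{:}\square_0,\ a{:}D,\ g{:}D\to D,\ P{:}X,\ f{:}N\,X\,S\,Z\,a.$$

*Then $\Gamma_N$ is well-formed, and $f\,a$ infers exactly one type, namely $P\,(g^m a)$.*

*Proof.* We have $X:\square_1$, $S:X\to X$ and $Z:X$, so $\Gamma_N$ is well-formed.

Let $\sigma=[X/Y,S/s,Z/z]$. We claim that if $M\equiv s^p z$, then for every $w$ the term $(M\sigma)\,w$ weak-head reduces to $D\to P\,(g^p w)$. By confluence and standardisation, $M$ weak-head reduces to $z$ if $p=0$, and otherwise to some $s\,M'$ with $M'\equiv s^{p-1}z$. Weak-head steps are stable under substitution and under application to an argument. In the first case we therefore reach $Z\,w$, then $D\to P\,w$. In the second we reach $S\,(M'\sigma)\,w$, then $(M'\sigma)\,(g\,w)$, and we conclude by induction on $p$.

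Take $M=N\,Y\,s\,z$. The declared type of $f$ weak-head reduces to $D\to P\,(g^m a)$. By standardisation, every product to which it reduces is a reduct of this one. But this one is normal, so it is the only possible output of constrained inference for $f$. ∎

Define $\mathrm{tow}(0)=1$ and $\mathrm{tow}(m+1)=2^{\mathrm{tow}(m)}$.

**Theorem 2 (Inferred types are large).** *For every $n\ge1$ there is a well-formed context of size $O(n^2)$ in which $f\,a$ is well-typed and every type it infers has height at least $\mathrm{tow}^n(1)$. The same holds with cumulativity.*

*Proof.* We iterate Leivant's definition of the tower function [9]:

$$\begin{aligned}\mathsf{exp}_i&=\lambda\nu\,Y\,s\,z.\ \nu\,(Y\to Y)\,(\lambda h\,y.\,h\,(h\,y))\,s\,z&&:\ \mathrm{Nat}_i\to\mathrm{Nat}_i,\\ \mathsf{tow}_i&=\lambda\nu.\ \nu\ \mathrm{Nat}_i\ \mathsf{exp}_i\ \overline1_i&&:\ \mathrm{Nat}_{i+1}\to\mathrm{Nat}_i.\end{aligned}$$

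These terms have size $O(i)$, and compute $2^m$ and $\mathrm{tow}(m)$ on numerals. Apply Lemma 1 to $N=\mathsf{tow}_1(\cdots(\mathsf{tow}_n\,\overline1_{n+1}))$. Cumulativity only changes the checking rule, which has no effect on the output. ∎

Since the bound is on height, sharing does not help.

## 3 From Inferred Types to Small Types

We attach to each term some *companions*, which follow its computation step by step. The companions of a type encode a record, its *code*. The code of $\Pi x{:}A.B$ contains, among other things, a function that returns $B$. If a type computes to a product, its code computes to the code of that product, so a projection of the code denotes the codomain.

There are two obstacles. CCω has no dependent records, so we must encode them. Moreover the variables of the context have no companions, so each code must provide default ones.

**Conventions.** A type $A:\square_i$ has *level* $i$. Convertible types have the same level, by confluence, subject reduction and uniqueness of types. The *rank* of a well-typed term is the level of its types, so a type of level $i$ has rank $i+1$. Ranks are preserved by weakening, well-typed substitution, and reduction in the term or the context.

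We write $\Delta\vdash w::W$ when $w$ has a type convertible to $W$, where $W$ need not be known to be well-formed. If $W$ is well-formed, this is just $w:W$. The abstraction and application rules hold for $::$. For application, if $w::\Pi x{:}A.B$, then a type of $w$ reduces to a well-formed $\Pi x{:}A_0.B_0$ with $A_0\equiv A$ and $B_0\equiv B$, and the ordinary rule applies. An *instance* of a list of declarations is a list of terms that have the successively substituted types, in the sense of $::$.

### 3.1 Packing contexts

A Church-encoded tuple has no dependent projections. It acquires one layer of them when accompanied by its own induction principle. Iterating this gives an encoding whose length depends only on the depth of dependency.

**Lemma 3 (Packing).** *Let $G\ge2$. Let $\Theta=\Theta_0,\dots,\Theta_d$ be a context cut into non-empty blocks, such that each type declared in $\Theta_a$ is a type of level at most $G$ in $\Theta_0,\dots,\Theta_{a-1}$. In time polynomial in $|\Theta|+G$, one can build graphs for closed terms $\mathsf{Fam}_a$, $\mathsf{Pack}_a$ ($a\le d$) and $\mathsf{Get}_z$ ($z$ declared in $\Theta$) with the following properties.*

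1. *The context $C=(c_a:\mathsf{Fam}_a\,c_0\cdots c_{a-1})_{a\le d}$ is well-formed, with $\mathsf{Fam}_a:\Pi c_0\dots c_{a-1}.\square_{G+1}$.*
2. *If $\theta$ is an instance of $\Theta$, then $(\mathsf{Pack}_a\,\theta)_a$ is an instance of $C$. If $\gamma$ is an instance of $C$, then $(\mathsf{Get}_z\,\gamma)_z$ is an instance of $\Theta$.*
3. *For every list of terms $\theta=(\theta_z)_z$, we have $\mathsf{Get}_z\,(\mathsf{Pack}_0\,\theta)\cdots(\mathsf{Pack}_d\,\theta)\equiv\theta_z$.*
4. *For $z$ in $\Theta_0$, the term $\mathsf{Get}_z\,\gamma$ reduces to $\gamma_0$ applied to three arguments.*

*Proof.* Let $\vec z$ list the variables of $\Theta$. By recursion on $a$, define

$$\begin{aligned}M_a&=\Pi(c_0{:}C_0)\dots(c_{a-1}{:}C_{a-1}).\,\square_G,\\ C_a&=\Pi P{:}M_a.\,(\Pi\Theta.\,P\,p_0\cdots p_{a-1})\to P\,c_0\cdots c_{a-1},\\ p_a&=\lambda P{:}M_a.\,\lambda g{:}(\Pi\Theta.\,P\,p_0\cdots p_{a-1}).\ g\,\vec z.\end{aligned}$$

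By induction, $M_a$ is a closed type of level $G+1$, $C_a$ is a type of level $G+1$ over $c_0,\dots,c_{a-1}$, and $\Theta\vdash p_a:C_a[\vec p/\vec c]$.

Next we define terms $q_z$, block by block. For $z:Z$ in $\Theta_a$, let $Z'$ be $Z$ with each variable $y$ of an earlier block replaced by $q_y$, and put

$$q_z=c_a\ (\lambda c_0\dots c_{a-1}.\ \square_{G-1}\to Z')\ (\lambda\Theta.\,\lambda\_{:}\square_{G-1}.\,z)\ \square_{G-2}.$$

We show by induction that $q_z:Z'$ over $c_0,\dots,c_a$ and that $q_z[\vec p/\vec c]\equiv z$. The type $Z'$ only mentions $c_0,\dots,c_{a-1}$ and has level at most $G$. Thus $\square_{G-1}\to Z'$ has level exactly $G$, and the first argument of $c_a$ has type $M_a$. The second argument has the required type because $Z'[\vec p/\vec c]\equiv Z$ by the induction hypothesis. Hence $q_z:Z'$. Both arguments are closed, so $q_z[\vec p/\vec c]$ reduces to $z$ by the definition of $p_a$.

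Take $\mathsf{Fam}_a=\lambda c_0\dots c_{a-1}.C_a$, $\mathsf{Pack}_a=\lambda\Theta.p_a$ and $\mathsf{Get}_z=\lambda\vec c.\,q_z$. The four properties follow. Each definition points to earlier terms without copying them, except that $Z'$ needs one copy of the tree $Z$. The construction is therefore polynomial. ∎

### 3.2 Codes and companions

Fix $k\ge1$, the number of nested products that a code can see through, and put $h(i)=2i+2$. A *code of level $i$* is an instance of the following context $\Theta^i$, ordered by blocks. Here $0\le a\le i$, $1\le r\le k$, and $o$ ranges over two labels $\mathsf{ty}$ and $\mathsf{hd}$.

| Field | Type | Block | Role |
|---|---|---|---|
| $Y_a$ | $\Pi(y_b:Y_b\,y_0\cdots y_{b-1})_{b<a}.\,\square_{h(i)}$ | $a$ | types of the companions of an element |
| $e_a$ | $Y_a\,e_0\cdots e_{a-1}$ | $a+1$ | default companions |
| $H$ | $\square_{i+1}$ | $0$ | summary of the head constructor |
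| $K^o_r$ | $\square_{h(i)}$ | $0$ | type of $F^o_r$ |
| $F^o_r$ | $K^o_r$ | $1$ | codomain after $r$ arguments, or its summary |

Apply Lemma 3 with $d=i+1$ and $G=h(i)+1$, so that $G+1=h(i+1)$. This gives $C^i$, $\mathsf{Fam}^i$, $\mathsf{Pack}^i$ and $\mathsf{Get}^i$.

There is a closed *trivial code* $\theta^i$. In it each $Y_a$ is constantly $\square_{h(i)-1}$, each $K^o_r$ is $\square_{h(i)-1}$, each $e_a$ and $F^o_r$ is $\square_{h(i)-2}$, and $H$ is $\square_i$.

**Notation.** A term $t$ of rank $\rho$ will have companions $t^0,\dots,t^\rho$, and $\bar t$ denotes the list $t,t^0,\dots,t^\rho$. For a type $A$ of level $i$ and a field $z$, put

$$z(A)=\mathsf{Get}^i_z\,A^0\cdots A^{i+1},\qquad \mathrm{El}_a(A;w_0,\dots,w_{a-1})=Y_a(A)\,w_0\cdots w_{a-1}.$$

Indices out of range are padded. For $a>\rho$ we let $t^a=\square_0$. For $a>i$ we let $\mathrm{El}_a(A;\dots)=\square_1$ and $e_a(A)=\square_0$. We also extend $K$ and $F$ to $r=0$:

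$$\begin{aligned}K^{\mathsf{ty}}_0(A)&=\square_{h(i)-1}\to\square_i,&F^{\mathsf{ty}}_0(A)&=\lambda\_{:}\square_{h(i)-1}.\,A,\\ K^{\mathsf{hd}}_0(A)&=\square_{h(i)-1}\to\square_{i+1},&F^{\mathsf{hd}}_0(A)&=\lambda\_{:}\square_{h(i)-1}.\,H(A).\end{aligned}$$

The dummy argument puts $K^o_0(A)$ at level exactly $h(i)$. Finally, let

$$[\![x{:}A]\!]\ =\ x:A,\ \big(x^a:\mathrm{El}_a(A;x^0,\dots,x^{a-1})\big)_{a\le i},$$

and obtain $[\![\Gamma]\!]$ by expanding each declaration of $\Gamma$ in this way.

**Definition 4 (Companions).** The companions of a well-typed term are defined by structural recursion, for $a$ up to its rank. Those of a variable are fresh variables, and

$$(t\,u)^a=t^a\,\bar u,\qquad(\lambda x{:}A.t)^a=\lambda[\![x{:}A]\!].\,t^a,\qquad(\square_i)^a=\mathsf{Pack}^{i+1}_a\,\upsilon,\qquad(\Pi x{:}A.B)^a=\mathsf{Pack}^l_a\,\pi.$$

The list $\upsilon$ has fields $Y_a=\mathsf{Fam}^i_a$ and $e_a=\mathsf{Pack}^i_a\,\theta^i$ for $a\le i+1$. Its other fields are those of $\theta^{i+1}$.

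For the product, let $A$ and $B$ have levels $i$ and $j$, and let $l=i\vee j$. The fields of $\pi$ are

$$\begin{aligned}Y_a&=\lambda f_0\dots f_{a-1}.\ \Pi[\![x{:}A]\!].\ \mathrm{El}_a(B;f_0\,\bar x,\dots,f_{a-1}\,\bar x),\\ e_a&=\lambda[\![x{:}A]\!].\,e_a(B),\\ H&=A\to\square_j\to\square_l,\\ K^o_r&=\Pi[\![x{:}A]\!].\,K^o_{r-1}(B),\\ F^o_r&=\lambda[\![x{:}A]\!].\,F^o_{r-1}(B),\end{aligned}$$

where $f_b$ is annotated with the field $Y_b$ of $\pi$ applied to $f_0,\dots,f_{b-1}$.

By Lemma 3(3), the fields of a sort or a product are convertible to those just listed. In particular,

$$\mathrm{El}_a(\square_i;\vec w)\equiv\mathsf{Fam}^i_a\,\vec w\qquad(a\le i+1),\tag{1}$$

$$\mathrm{El}_a(\Pi x{:}A.B;\vec w)\equiv\Pi[\![x{:}A]\!].\ \mathrm{El}_a(B;w_0\,\bar x,\dots,w_{a-1}\,\bar x)\qquad(a\le l).\tag{2}$$

**Lemma 5 (Computation).** *If $t$ is well-typed in $\Gamma,x{:}A,\Delta$ and $\Gamma\vdash u:A$, then $(t[u/x])^a=t^a[\bar u/\bar x]$. Convertible terms that are well-typed in the same context have convertible companions. Both facts extend to $z(\cdot)$, $\mathrm{El}_a$, $K^o_0$ and $F^o_0$.*

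*Proof.* Each clause of Definition 4 inserts the immediate subterms and their companions into a pattern that depends only on ranks. Substitution preserves ranks, so the first claim follows by induction on $t$. The lists $\bar u$ and $\bar x$ have the same length because $u$ and $x$ have the same rank.

For the second claim, confluence and subject reduction let us consider a single step from a well-typed term. At the root, for $a$ at most the rank of $b$,

$$((\lambda x{:}A.b)\,u)^a=(\lambda[\![x{:}A]\!].\,b^a)\,\bar u\equiv b^a[\bar u/\bar x]=(b[u/x])^a.$$

A step inside a subterm leaves the ranks of the immediate subterms unchanged, hence also the pattern, and the induction hypothesis applies. The derived notations are patterns of the same kind. ∎

**Proposition 6 (Typing of companions).** *If $\Gamma\vdash t:T$, then $[\![\Gamma]\!]$ is well-formed and, for all $a$,*

$$[\![\Gamma]\!]\vdash t^a::\mathrm{El}_a(T;t^0,\dots,t^{a-1}).$$

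*Proof.* We use mutual induction on typing and context formation. Beyond the rank of $t$ the claim is $\square_0:\square_1$. Original terms keep their types in $[\![\Gamma]\!]$ by weakening.

By (1), the claim for a type $A:\square_i$ says that its companions form an instance of $C^i$. By Lemma 3(2), the terms $z(A)$ then form a code of level $i$. It follows that $[\![\Gamma,x{:}A]\!]$ is well-formed, and that the types of the $x^a$ have level $h(i)$. It also follows that $F^o_r(A):K^o_r(A):\square_{h(i)}$ for $0\le r\le k$. This handles context extension.

*Variable and conversion.* The first case holds by definition, and the second by Lemma 5.

*Sort.* By Lemma 3(1), the $\mathsf{Fam}^i_a$ are successive families in $\square_{h(i+1)}$. By Lemma 3(2), the $\mathsf{Pack}^i_a\,\theta^i$ inhabit them. So $\upsilon$ is a code of level $i+1$, and packing it gives an instance of $C^{i+1}$, as required.

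*Product.* It suffices to check that $\pi$ is a code of level $l$, knowing that the fields of $A$ and of $B$ form codes.

- For $a\le j$, the body of $Y_a$ has level $i\vee h(i)\vee h(j)=h(l)$.
- For $j<a\le l$ we have $l=i$, and the body is $\Pi[\![x{:}A]\!].\square_1$, of level $h(i)\vee2=h(l)$.
- The field $e_a$ has type $\Pi[\![x{:}A]\!].\,\mathrm{El}_a(B;e_0(B),\dots,e_{a-1}(B))$, which is convertible to $Y_a\,e_0\cdots e_{a-1}$.
- The field $H$ has level $i\vee(j+1)\vee(l+1)=l+1$.
- The field $K^o_r$ has level $h(i)\vee h(j)=h(l)$, and $F^o_r$ inhabits it.

*Abstraction.* Abstract the induction hypothesis for the body over $[\![x{:}A]\!]$, then use (2) and β-conversion.

*Application.* Let the term be $v\,u$ with $v:\Pi x{:}A.B$ and $u:A$. By the induction hypothesis for $u$, the list $\bar u$ is an instance of $[\![x{:}A]\!]$. By the one for $v$ and (2),

$$v^a\,\bar u::\mathrm{El}_a(B;v^0\,\bar x,\dots,v^{a-1}\,\bar x)[\bar u/\bar x].$$

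By Lemma 5, this type is $\mathrm{El}_a(B[u/x];(v\,u)^0,\dots,(v\,u)^{a-1})$. ∎

### 3.3 Reading off types

For $t:T$ we now build a term $O^o_r(t)$ that is convertible to $F^o_r(T)$, without knowing $T$. It is defined whenever $r+|t|\le k$. When $t$ has rank $\rho$, we abbreviate

$$\mathrm{ty}(t)=O^{\mathsf{ty}}_0(t)\ \square_{h(\rho)-2},\qquad\mathrm{hd}(t)=O^{\mathsf{hd}}_0(t)\ \square_{h(\rho)-2}.$$

Default companions let us remove companion variables. For $x:A$ with $A$ of level $i$, put

$$\mathrm{close}_x(w)=(\lambda x^0\dots x^i.\,w)\ e_0(A)\cdots e_i(A).$$

If $w$ is a type in $[\![\Gamma,x{:}A]\!]$, then $\mathrm{close}_x(w)$ is a type of the same level in $[\![\Gamma]\!],x{:}A$. If moreover $w\equiv B$ and $B$ contains no companion variable, then $\mathrm{close}_x(w)\equiv B$.

When $t$ is a variable $x:A$, a sort $\square_i$, or a product of level $l$, we let $O^o_r(t)$ be $F^o_r(A)$, $F^o_r(\square_{i+1})$ or $F^o_r(\square_l)$ respectively. The other clauses are

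$$\begin{aligned}O^o_r(v\,u)&=O^o_{r+1}(v)\ \bar u,\\ O^o_{r+1}(\lambda x{:}A.b)&=\lambda[\![x{:}A]\!].\,O^o_r(b),\\ O^{\mathsf{ty}}_0(\lambda x{:}A.b)&=\lambda\_{:}\square_{h(l)-1}.\ \Pi x{:}A.\,\mathrm{close}_x(\mathrm{ty}(b)),\\ O^{\mathsf{hd}}_0(\lambda x{:}A.b)&=\lambda\_{:}\square_{h(l)-1}.\ A\to\square_j\to\square_l,\end{aligned}$$

where $j$ is the rank of $b$ and $l$ is that of the abstraction.

**Proposition 7.** *Let $\Gamma\vdash t:T$ with $t$ of rank $\rho$, and let $r+|t|\le k$. Then*

$$[\![\Gamma]\!]\vdash O^o_r(t)::K^o_r(T)\qquad\text{and}\qquad O^o_r(t)\equiv F^o_r(T).$$

*In particular, in $[\![\Gamma]\!]$ we have $\mathrm{ty}(t):\square_\rho$ and $\mathrm{hd}(t):\square_{\rho+1}$, with $\mathrm{ty}(t)\equiv T$ and $\mathrm{hd}(t)\equiv H(T)$.*

*Proof.* We use induction on $t$. By uniqueness of types and Lemma 5, we may choose any type $T$ of $t$. Variables, sorts and products then follow from Proposition 6.

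For an application, take $v:\Pi x{:}A.B$ and $u:A$. The induction hypothesis gives

$$O^o_{r+1}(v)::\Pi[\![x{:}A]\!].\,K^o_r(B)\qquad\text{and}\qquad O^o_{r+1}(v)\equiv\lambda[\![x{:}A]\!].\,F^o_r(B).$$

Apply this term to the instance $\bar u$. Lemma 5 gives both claims for $T=B[u/x]$.

For an abstraction, take $b:B$ and $T=\Pi x{:}A.B$. At a positive index, abstract the induction hypothesis and compare with the fields of $\pi$. At index $0$, the type $\Pi x{:}A.\,\mathrm{close}_x(\mathrm{ty}(b))$ has level $l$ and is convertible to $T$, while $A\to\square_j\to\square_l$ is the field $H$ of $\pi$. ∎

### 3.4 Properties

**Theorem 8 (Small types).** *There is a polynomial $p$ such that every term $t$ that is well-typed in a context $\Gamma$ of CCω has a type $W$ in $\Gamma$ with $\|W\|\le p(|\Gamma|+|t|)$.*

*Proof.* Let $n=|\Gamma|+|t|$ and $k=n$, and let $\Gamma$ declare $x_1,\dots,x_m$. The types in $\Gamma$ mention no companion. We can thus reorder $[\![\Gamma]\!]$ as $\Gamma$ followed by the companion declarations, and by weakening all typings are kept. Put

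$$W=\mathrm{close}_{x_1}(\cdots\mathrm{close}_{x_m}(\mathrm{ty}(t))\cdots).$$

By Proposition 7, $W$ is a well-formed type in $\Gamma$ and is convertible to a type of $t$. Hence $\Gamma\vdash t:W$.

To bound its size, we first bound ranks. If all sorts in a context and a term have index at most $N$, then all sorts in an inferred type have index at most $N+1$. This follows by induction on the inference rules, since reduction creates no new sort. Applying it to a subterm and then to its inferred type shows that all subterms of $\Gamma$ and $t$ have rank at most $n+1$.

We therefore need only $O(n)$ contexts $\Theta^i$, each of polynomial size, and Lemma 3 builds their combinators in polynomial time. Each of the $O(n)$ subterms has $O(n)$ companions and $O(n)$ terms $O^o_r$. Choose the bound variables of the input pairwise distinct. Every clause then adds polynomially many nodes and points to previously built terms, without substitution or renaming. So, given the ranks of the subterms, a graph for $W$ is built in polynomial time. ∎

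The ranks, and well-typedness itself, can be found by conversion tests. This is the purpose of the field $H$.

**Lemma 9.** *Let $T$ be a type of level $l$ and $U$ a type in the same context. Then $H(T)\equiv U\to\square_j\to\square_l$ if and only if $T$ is convertible to a well-formed product $\Pi x{:}A.B$ with $A\equiv U$ and $B$ of level $j$.*

*Proof.* By normalisation and Lemma 5, we may assume that $T$ is normal. If $T$ is a product, the claim follows from the definition of $\pi$ and injectivity of products. If $T$ is a sort, then $H(T)\equiv\square_l$. Otherwise $T=y\,v_1\cdots v_m$ for a variable $y$. Then $T^0=y^0\,\bar v_1\cdots\bar v_m$, and by Lemma 3(4) the term $H(T)$ reduces to an application headed by $y^0$. In these last two cases, confluence shows that neither $T$ nor $H(T)$ is convertible to a product. ∎

**Theorem 10 (Completeness without constrained inference).** *There is a polynomial-time algorithm with an oracle for conversion that decides whether $t$ is well-typed in $\Gamma$ in CCω, and if so returns a graph for a type of $t$ in $\Gamma$. It performs no reduction. Each query consists of two graphs that denote types well-formed in a common context.*

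*Proof.* Let $k=|\Gamma|+|t|$. The algorithm computes ranks by the following rules. We write $\Delta\vdash A\ \mathsf{type}_i$ for the two successive premises $\Delta\vdash A\Uparrow i+1$ and $\mathrm{ty}(A)\equiv\square_i$. The level of each declaration is recorded when it enters the context.

$$\frac{}{\Delta\vdash\square_i\Uparrow i+2}\qquad\frac{(x:A)\in\Delta\text{ with level }i}{\Delta\vdash x\Uparrow i}\qquad\frac{\Delta\vdash A\ \mathsf{type}_i\quad\Delta,x{:}A\vdash B\ \mathsf{type}_j}{\Delta\vdash\Pi x{:}A.B\Uparrow(i\vee j)+1}$$

$$\frac{\Delta\vdash A\ \mathsf{type}_i\quad\Delta,x{:}A\vdash b\Uparrow j}{\Delta\vdash\lambda x{:}A.b\Uparrow i\vee j}\qquad\frac{\Delta\vdash v\Uparrow l\quad\Delta\vdash u\Uparrow i\quad\mathrm{hd}(v)\equiv\mathrm{ty}(u)\to\square_j\to\square_l}{\Delta\vdash v\,u\Uparrow j}$$

In the last rule every $j\le l$ is tried. At most one can succeed.

For a well-formed $\Delta$ that has already been processed, we show by induction on $w$ that $\Delta\vdash w\Uparrow\rho$ holds exactly when $w$ is well-typed of rank $\rho$. When a test is reached, the terms it concerns are known to be well-typed and the ranks of their subterms are known. Both sides of the test can thus be built, and by Proposition 7 they are types in $[\![\Delta]\!]$. By the same proposition, $A\ \mathsf{type}_i$ holds exactly when $A:\square_i$. By Lemma 9, the last test succeeds exactly when $v$ has a product type whose domain is a type of $u$ and whose codomain has level $j$. Each case now follows from the undirected rules in one direction, and from generation in the other.

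The algorithm processes the declarations of $\Gamma$, then $t$, and outputs the type $W$ of Theorem 8. It makes $O(k^2)$ queries, and the count in the proof of that theorem bounds the remaining work. ∎

## 4 Beyond CCω

### 4.1 Cumulativity

Let $T\preceq T'$ hold if $T\equiv T'$, or if $T\equiv\Pi\Xi.\square_i$ and $T'\equiv\Pi\Xi.\square_j$ for some list of declarations $\Xi$ and some $i\le j$. Cumulative CCω uses $\preceq$ in the conversion and checking rules. Every well-typed term still infers a type, and this type is principal, that is, least for $\preceq$ [10].

Ranks are no longer stable under substitution, so Definition 4 does not apply. We use instead a translation that ignores ranks, and hence needs no oracle. It provides no default companions, so we take them from a hypothesis.

**Theorem 11 (Small principal types, under one hypothesis).** *There is a polynomial-time algorithm, with no oracle, that maps $\Gamma,t$ to a number $M$ and a graph for a term $W$ with the following property. If $t$ is well-typed in $\Gamma$ in cumulative CCω, then $W$ is convertible to its principal types in $\Gamma$, and $W$ is a principal type of $t$ in $\varepsilon:(\Pi X{:}\square_M.X),\ \Gamma$.*

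*Proof.* Let $n=|\Gamma|+|t|$. As before, all sorts in bidirectional derivations for $t$ and for the types in $\Gamma$ have index at most $n$. Put $L=n+1$, $i^*=i+L+1$ and $M=n^*$. Let $R=\square_L\to\cdots\to\square_L$ be the type with $n+1$ arguments, which has level $L+1$. Its inhabitant $\mathsf{sel}_i=\lambda X_0\dots X_n.X_{\min(i,n)}$ encodes the index $i$.

*The translation.* Every raw term $v$ gets a companion $c(v)$ for each label $c$ among $Y$, $P$, $Q$, $K^o_r$ and $F^o_r$. Here $o\in\{\mathsf{ty},\mathsf{lv}\}$, $0\le r\le n$ and $(o,r)\ne(\mathsf{ty},0)$. For the excluded index we set $K^{\mathsf{ty}}_0(v)=\square_L$ and $F^{\mathsf{ty}}_0(v)=v$. The intended type of $c(v)$, when $v:T$, is

$$\mathrm{El}_c(T;v)=\begin{cases}Y(T)&\text{if }c\text{ is }Y\text{ or }K^o_r,\\ Q(T)\ Y(v)&\text{if }c\text{ is }P\text{ or }Q,\\ P(T)\ K^o_r(v)&\text{if }c\text{ is }F^o_r.\end{cases}$$

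The list $[\![x{:}A]\!]$ now declares $x:A$ and then fresh variables $c(x):\mathrm{El}_c(A;x)$, with the labels $Y$ and $K^o_r$ first. The list $\bar u$ consists of $u$ and its companions in the same order. We put $c(v\,u)=c(v)\,\bar u$ and $c(\lambda x{:}A.b)=\lambda[\![x{:}A]\!].\,c(b)$. Sorts and products are translated as follows.

| Label | $\square_i$ | $V=\Pi x{:}A.B$ |
|---|---|---|
| $Y$ | $\square_{i^*}$ | $\Pi[\![x{:}A]\!].\,Y(B)$ |
| $P$ | $\lambda Z{:}\square_{i^*}.\,Z$ | $\lambda f{:}Y(V).\,\Pi[\![x{:}A]\!].\,P(B)\,(f\,\bar x)$ |
| $Q$ | $\lambda Z{:}\square_{i^*}.\,Z\to\square_{i^*}$ | $\lambda f{:}Y(V).\,\Pi[\![x{:}A]\!].\,Q(B)\,(f\,\bar x)$ |
| $K^o_{r+1}$ | $R$ | $\Pi[\![x{:}A]\!].\,K^o_r(B)$ |
| $F^o_{r+1}$ | $\mathsf{sel}_i$ | $\lambda[\![x{:}A]\!].\,F^o_r(B)$ |
| $K^{\mathsf{lv}}_0$ | $R$ | $R$ |
| $F^{\mathsf{lv}}_0$ | $\mathsf{sel}_i$ | $\mathsf{sel}_0$ |

The proof of Lemma 5 now works on raw terms. Moreover $U\preceq A$ implies $\mathrm{El}_c(U;u)\preceq\mathrm{El}_c(A;u)$. Indeed, let $T=\Pi\Xi.\square_i$ and let $\vec y$ list the variables of $[\![\Xi]\!]$. Then

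$$Y(T)=\Pi[\![\Xi]\!].\square_{i^*},\qquad Q(T)\,w\equiv\Pi[\![\Xi]\!].\,w\,\vec y\to\square_{i^*},\qquad P(T)\,w\equiv\Pi[\![\Xi]\!].\,w\,\vec y,$$

and all three are monotone in $i$.

*Typing.* Let $w::V$ now mean that $w$ has a type $\preceq V$. The abstraction and application rules still hold, since a type $\preceq\Pi x{:}A.B$ reduces to some $\Pi x{:}A_0.B_0$ with $A_0\equiv A$ and $B_0\preceq B$.

We show that $\Delta\vdash v\triangleright T$ implies $[\![\Delta]\!]\vdash c(v)::\mathrm{El}_c(T;v)$, whenever $\Delta$ and $[\![\Delta]\!]$ are well-formed. We use induction on the derivations for the successive types of $\Gamma$, and then for $t$. For a type $A\triangleright_\square\square_i$ the claim reads

$$Y(A),\,K^o_r(A):\square_{i^*},\qquad P(A),\,Q(A):Y(A)\to\square_{i^*},\qquad F^o_r(A):K^o_r(A).$$

This also holds at the excluded index, as $i\le L<i^*$. It makes $[\![x{:}A]\!]$ well-formed, with all its types in $\square_{i^*}$.

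- Variables hold by definition.
- For a product, these typings for $A$ and $B$ give the same typings for the last column of the table, at level $(i\vee j)^*$.
- For $\square_i$, the middle column has these typings at level $i^*+1$. The entries for $P$ and $K^o_r$ use cumulativity.
- Abstractions and applications follow as in Proposition 6 from the equation $\mathrm{El}_c(\Pi x{:}A.B;v)\equiv\Pi[\![x{:}A]\!].\,\mathrm{El}_c(B;v\,x)$. Monotonicity ensures that $\bar u$ is an instance of $[\![x{:}A]\!]$ when $u\triangleleft A$.

*Reading off the type.* Put $\varepsilon$ at the front of all contexts. To *discharge* a last declaration $y:Z$, where $Z:\square_M$, replace $w$ by $(\lambda y{:}Z.w)\,(\varepsilon\,Z)$. This preserves any closed type of $w$, and preserves convertibility to a term not containing $y$.

For $v\triangleright T$ and $r+|v|\le n$, we build $O^o_r(v)::K^o_r(T)$ convertible to $F^o_r(T)$, by induction on the derivation. For variables, sorts, applications, and abstractions at a positive index, the clauses and arguments are those of Section 3.3.

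For an abstraction at index $0$, let $O^{\mathsf{lv}}_0(\lambda x{:}A.b)=\mathsf{sel}_0$ and $O^{\mathsf{ty}}_0(\lambda x{:}A.b)=\Pi x{:}A.w$, where $w$ is $O^{\mathsf{ty}}_0(b)$ with the companions of $x$ discharged. This product has type $\square_L$ and is convertible to $T$.

For $v=\Pi x{:}A.B$ we have $T=\square_{i\vee j}$, but the algorithm does not know $i$ and $j$. Let $\alpha=O^{\mathsf{lv}}_0(A)$, and let $\beta$ be $O^{\mathsf{lv}}_0(B)$ with all of $[\![x{:}A]\!]$ discharged. Both have type $R$, and they are convertible to $\mathsf{sel}_i$ and $\mathsf{sel}_j$. Therefore

$$\mu=\lambda X_0\dots X_n.\ \alpha\ (\beta\,X_{0\vee0}\cdots X_{0\vee n})\cdots(\beta\,X_{n\vee0}\cdots X_{n\vee n})$$

has type $R$ and is convertible to $\mathsf{sel}_{i\vee j}$. Take $O^{\mathsf{ty}}_0(v)=\mu\,\square_0\cdots\square_n$, and $O^o_r(v)=\mu$ at all other indices.

Finally, reorder the context as in Theorem 8, and let $W$ be $O^{\mathsf{ty}}_0(t)$ with all companion variables discharged. Then $W:\square_L$, and $W\equiv T$ where $\Gamma\vdash t\triangleright T$. The term $t$ also infers $T$ in the presence of $\varepsilon$, so $T$ and $W$ are both principal there. No clause consults a derivation, and each adds polynomially many nodes. ∎

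### 4.2 A type of all types

Let $\lambda{*}$ be the PTS with one sort $\square$, the axiom $\square:\square$ and the rule $(\square,\square,\square)$. Its bidirectional rules are those of Section 2.1 without indices. The proofs of correctness and completeness in [10] do not use normalisation, and they apply unchanged. Here the gap is as wide as it can be.

**Corollary 12.** *In $\lambda{*}$, no computable function of $|\Gamma|+|t|$ bounds the least height of a type inferred for a well-typed term $t$. However, a polynomial-time algorithm maps $\Gamma,t$ to a graph for a term that is a type of $t$ in $\Gamma$ whenever $t$ has one.*

*Proof.* Every total computable function is represented on Church numerals by a closed term of $\lambda{*}$ of type $\mathrm{Nat}\to\mathrm{Nat}$ [15]. Suppose $b$ is a computable bound, which we may take to be monotone, and let $\Phi$ represent $n\mapsto b(n^2)+1$. The proof of Lemma 1 applies to $N=\Phi\,\overline n$. It gives inputs of size $O(n)$ whose only inferred type has height greater than $b(n^2)$, a contradiction for large $n$.

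For the algorithm, erase all sort indices in the proof of Theorem 11 and drop the labels with $o=\mathsf{lv}$. Replace $R$ and $\mathsf{sel}_i$ by $\square$, and put $O^{\mathsf{ty}}_r(\Pi x{:}A.B)=F^{\mathsf{ty}}_r(\square)$. The conditions on levels disappear and $\preceq$ becomes $\equiv$. Finally, replace $\varepsilon$ by a fixed closed term of type $\Pi X{:}\square.X$, which exists by Girard's paradox [6]. ∎

The algorithm does not decide whether $t$ is well-typed. That problem is undecidable [15].

### 4.3 A system without small types

The proof of completeness needs little more than confluence, subject reduction and validity. Small types do not follow from the general theory of PTS, even with normalisation. In the following system, type schemes can be computed but monotypes cannot. Its axioms are $\mathsf{mono}:\mathsf{Mono}$ and $\mathsf{poly}:\mathsf{Poly}$, and its rules are

$$(\mathsf{mono},\mathsf{mono},\mathsf{mono}),\quad(\mathsf{Mono},\mathsf{mono},\mathsf{poly}),\quad(\mathsf{Mono},\mathsf{Poly},\mathsf{Poly}),\quad(\mathsf{Poly},\mathsf{Poly},\mathsf{Poly}).$$

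It is functional. It is also strongly normalising, because sending the two lower sorts to $*$ and the two upper ones to $\square$ maps it into System Fω.

**Theorem 13 (No small types in general).** *In this PTS, for every $n$ there is a context of size $O(2^n)$ in which $f\,a$ has exactly one type, and this type has height at least $\mathrm{tow}(n+1)$.*

*Proof.* Let $X_0=\mathsf{mono}\to\mathsf{poly}$ and $X_{r+1}=X_r\to X_r$, all of sort $\mathsf{Poly}$. Over $a:\mathsf{mono}$, define

$$\begin{aligned}Z&=\lambda y{:}\mathsf{mono}.\ \mathsf{mono}\to y&&:X_0,\\ S&=\lambda\kappa{:}X_0.\lambda y{:}\mathsf{mono}.\ \kappa\,(a\to y)&&:X_1,\\ \mathsf{two}_r&=\lambda g{:}X_{r+1}.\lambda w{:}X_r.\ g\,(g\,w)&&:X_{r+2}.\end{aligned}$$

The context is $a:\mathsf{mono},\ f:\mathsf{two}_n\cdots\mathsf{two}_0\,S\,Z\,a$. Put $B_0=a$ and $B_{p+1}=a\to B_p$. Application of Church numerals is exponentiation, so the type of $f$ is convertible to $\mathsf{mono}\to B_m$ with $m=\mathrm{tow}(n+1)$. Hence $f\,a:B_m$.

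Let $U$ be any type of $f\,a$. By uniqueness of types, $U$ reduces to the normal term $B_m$. So $U$ is not a sort, and thus has a sort. By subject reduction and uniqueness, this sort is $\mathsf{mono}$. It remains to show that every term of type $\mathsf{mono}$, in any context, is normal, for then $U=B_m$.

By generation, such a term is neither a sort nor an abstraction. Suppose it is an application $v\,w$, with $v:\Pi x{:}A.B$ and $B[w/x]\equiv\mathsf{mono}$. Then $B[w/x]:s$, where $s$ is the middle sort of a rule. Subject reduction gives $\mathsf{mono}:s$, so $s=\mathsf{Mono}$, and no rule has this middle sort. The term is therefore a variable, or a product of two terms of type $\mathsf{mono}$. We conclude by induction. ∎

## 5 Related work

### 5.1 Constrained inference

Exposing a product by reduction is already how the checking algorithms for PTS of van Benthem Jutting, McKinna and Pollack proceed [2]. Lennon-Bertrand [10] turns this step into a judgement, and his later work [11] determines which metatheoretic properties suffice to certify such algorithms. These works do not bound the size of the types produced.

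That small typed terms can have huge normal forms is classical [16], and the numerals of Theorem 2 are Leivant's [9]. A large normal form does not by itself force a large inferred type, since constrained inference may stop at any product. Lemma 1 removes that freedom. We know of no earlier elementary bound on the size of the smallest type of a term of CCω.

### 5.2 Types without reduction

The closest precedent for $\mathrm{ty}(t)$ is the typing operator of Automath, studied in the λ-cube by Kamareddine and Nederpelt [8]. It gives $t\,u$ the type of $t$ applied to $u$, and relies on a new reduction from $(\Pi x{:}A.B)\,u$ to $B[u/x]$. Such expressions are not well-formed types of the original calculus, and repairing the metatheory takes a further extension [7]. Theorem 8 obtains a comparable economy inside CCω, with β-conversion alone. Van den Berg and den Besten [3] obtain quadratic type checking by a different change of calculus, which makes all computation rules propositional.

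### 5.3 Syntactic translations

Passing companions along with each argument is the pattern of the parametricity translation [4]. Interpreting a universe by types with extra data is a standard device in syntactic models [5], and equipping each type with a default element is the idea behind the exceptional translation [14]. Pairing a Church encoding with its induction principle is folklore. We combine these ideas so that the extra data recover the components of a product up to conversion, without records in the target, and so that the result can be brought back to the original context.

## 6 Conclusion

In CCω, the size of the answer given by complete type inference can be lowered from beyond every fixed iterate of the tower function to a polynomial, with sharing. No reduction strategy achieves this: constrained inference itself has to be replaced. The improvement depends on the expressive power of the calculus, and Theorem 13 shows that in some normalising PTS no inference procedure can give even an elementary bound.

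Three questions remain open. We do not know whether the hypothesis $\varepsilon$ can be removed from Theorem 11, nor whether Theorem 8 holds without sharing. We also have not treated inductive types. The example of Theorem 2 is unaffected by their presence, but an upper bound would require companions for their eliminators.
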